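# Safe tests that outperform the distance test, and the exact cost of safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for an order is safe if its probability of rejection tends to zero whenever the order is false. Davidov (2026) constructed a safe test whose power at interior points of the alternative is at least that of the distance test, up to an $o(1)$ term. We remove this term wherever safety allows. In the normal model, for any closed convex cone, we construct a safe test of exact level $\alpha$ that is strictly more powerful than the distance test throughout any prescribed shrinking neighborhood of the null, boundary points included. The only exceptions are cones that reduce to a ray or a subspace, where no test can do this. No safe test can do it on a fixed neighborhood. For polyhedral cones we also address the open problem of balancing power against Type III errors. We find, with its exact asymptotic constant, the smallest power loss compatible with a given Type III error bound. The new test attains it. At a fixed bound, the original safe test misses it by a factor exponential in the dimension, whatever the level of its pre-test.

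## 1 Introduction

Much of order restricted inference (ORI) concerns what Silvapulle and Sen (2005) call Type A Problems,
$$H_0:\theta\in\mathcal L\quad\text{versus}\quad H_1:\theta\in\mathcal C\setminus\mathcal L,$$
where $\mathcal C\subseteq\mathbb R^m$ is a closed convex cone and $\mathcal L\subsetneq\mathcal C$ is a linear subspace. The standard procedure is the distance test (DT), which rejects when a statistic $T_n$ exceeds $c_\alpha$. It can reject with probability tending to one although $\theta\notin\mathcal C$. Such a rejection is a Type III error.

Davidov (2026) calls a sequence of tests *safe* if its rejection probability tends to zero at each fixed $\theta\notin\mathcal C$. His test $T_n^{\rm SAFE}$ rejects only if a level $\gamma$ pre-test, the certificate, accepts the hypothesis $\theta\in\mathcal C$. His main result, Theorem 3.2 of that paper, says that this test has level at most $\alpha$, is safe, and satisfies
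$$\mathbb P_\theta(T_n\ge c_\alpha)\le \mathbb P_\theta(T_n^{\rm SAFE}\ge c_\alpha^{\rm SAFE})+o(1),\qquad \theta\in\operatorname{int}(\mathcal C\setminus\mathcal L).\tag{1}$$
Both probabilities in (1) tend to one, so the inequality does not rank the tests. It also leaves out local alternatives and the boundary of $\mathcal C$, where $T_n^{\rm SAFE}$ is not consistent for fixed $\gamma$. The best balance between power and Type III errors is posed there as an open problem.

This paper replaces (1) by a strict inequality with no remainder, and determines exactly the neighborhoods of the null on which such an inequality is compatible with safety. For polyhedral cones it also solves the balancing problem among all tests. The exact statements are for the normal model. Limiting versions of the power comparison need only asymptotic normality.

Several earlier ideas are used. The joint law of the two distance statistics is due to Raubertas et al. (1986) and, for general cones, to McCoy and Tropp (2014). The localized form that we need is due to Schneider (2019). Critical values that depend on the face containing the projection appear in Wollan and Dykstra (1986), Iverson and Harp (1987), Al Mohamad et al. (2020) and Cox and Shi (2023). Al Mohamad et al. show that, given the face, the residual is stochastically largest at the vertex. They use this to control size, and we use the same effect to gain power. Slowly diverging pre-test thresholds are familiar from Andrews and Soares (2010).

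Two other lines of work are related. The DT is admissible against the whole cone, by the argument of Birnbaum (1955) and Stein (1956); see Eaton (1970) and Marden (1982) for complete class theorems. Those results do not address safety, or the size of the region on which the DT can be improved. Minimax theory for cone hypotheses (Juditsky and Nemirovski 2002; Blanchard et al. 2018; Wei et al. 2019) gives the order of the separation needed at fixed error probabilities. Here the cone is fixed, and the optimal error probability is found up to a factor $1+o(1)$.

Section 2 describes what a safe test cannot do. Section 3 gives the construction and the main results. Examples follow in Section 4 and a discussion in Section 5. The proofs are in Appendix A.

## 2 The distance test and the limits of safety

Except in Theorem 3.2, we observe $\hat\theta_n\sim\mathcal N_m(\theta,\Sigma/n)$ with $\Sigma$ known and positive definite. Distances and orthogonality refer to the inner product $x^T\Sigma^{-1}y$. Fix $\alpha\in(0,1/2)$.

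Identify $\mathcal L^\perp$ with Euclidean $\mathbb R^d$. Put $K=\mathcal C\cap\mathcal L^\perp$, and let $K^\circ$ be its polar in $\mathbb R^d$. Let $X$ and $h$ be the projections of $\sqrt n\,\hat\theta_n$ and $\sqrt n\,\theta$ on $\mathcal L^\perp$. Then
$$X\sim\mathcal N_d(h,I),\qquad \|h\|=\sqrt n\operatorname{dist}(\theta,\mathcal L),\qquad \operatorname{dist}(h,K)=\sqrt n\operatorname{dist}(\theta,\mathcal C).$$
Tests may be randomized, and $\pi_\varphi(h)$ denotes the rejection probability of $\varphi$. Each of our lower bounds compares parameters with the same component in $\mathcal L$, so it covers all tests based on $\hat\theta_n$.

Write Moreau's decomposition as $X=SU+QV$, where $SU=\Pi_KX$ and $QV=\Pi_{K^\circ}X$. Here $S,Q\ge0$, and $U,V$ are unit vectors, or zero when the projection is zero. Then $T_n=S^2$, and $Q^2$ is the statistic of the certificate. The DT rejects when $S\ge s$, where $s=\sqrt{c_\alpha}>0$. We often use
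$$S\ge\langle X,u\rangle,\qquad Q\ge\langle X,v\rangle\qquad\text{for all unit }u\in K,\ v\in K^\circ.\tag{2}$$
Call $K$ *degenerate* if it is a ray or a linear subspace.

**Theorem 2.1.**

(a) *If $K$ is degenerate and $t>0$, no level $\alpha$ test is strictly more powerful than the DT at every $h\in K$ with $\|h\|=t$.*

(b) *Suppose $\pi_\varphi(h)\ge\pi_{\rm DT}(h)$ at a boundary point $h\neq0$ of $K$. Then for each $D>0$ some $h'$ at distance $D$ from $K$ has $\pi_\varphi(h')\ge\Phi(\|h\|-s-D)$.*

(c) *At each fixed $\theta\in\partial\mathcal C\setminus\mathcal L$, every safe test is strictly less powerful than the DT for all large $n$. If $\mathcal C$ contains no half-space, the same holds at each fixed $\theta\in\mathcal C\setminus\mathcal L$.*

Thus the remainder in (1) generally hides a loss, and a real gain has to be sought near the null.

The original safe test does not provide such a gain uniformly. It has the form
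$$\mathbb I\{S\ge s',\ Q<\rho\},\qquad s',\rho>0,\tag{3}$$
where $\rho^2$ is the critical value of the pre-test and $s'^2$ is $c_\alpha$ or $c_\alpha^{\rm SAFE}$.

By the *polyhedral case* we mean that $\mathcal L=\{R\theta=0\}$ and $\mathcal C=\{R\theta\ge0\}$ for a matrix $R$, and that $K$ is not a ray. Then $K$ contains no line and is generated by the finite set $\mathcal E$ of its unit extreme vectors. Put $k=d-1$ and $N_u=K^\circ\cap u^\perp$. Let $\sigma_u$ be the uniform distribution on the unit sphere of $u^\perp$, and define
$$\omega=\max_{u\in\mathcal E}\sigma_u(N_u)>0.$$

**Theorem 2.2.** *In the polyhedral case let $u$ attain $\omega$, and let $t>0$ satisfy $\omega\,\Phi(t-s)>\alpha e^{ts-t^2/2}$. Every test (3) of level at most $\alpha$ is strictly less powerful than the DT at $h=tu$.*

For the positive quadrant with $\Sigma=I$ and $\alpha=0.05$, we have $s\approx2.06$ and $\omega=1/2$. The original test therefore loses power at $h=(3,0)$ for every $\gamma$.

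## 3 Improved safe tests for Type A Problems

### 3.1 Formulation

Write $K=K_1\oplus K_0$, where $K_1=K\cap(-K)$ has dimension $\ell$ and $K_0=K\cap K_1^\perp$. In most applications $\ell=0$. Let $\chi_j$ denote the norm of a standard normal vector in $\mathbb R^j$, with $\chi_0=0$. The following lemma is a probabilistic form of Schneider's (2019) localized Steiner formula.

**Lemma 3.1.** *An integer $J\in\{\ell,\dots,d\}$ can be generated from the component of $X$ in $K_1^\perp$, possibly with randomization, so that the following hold when $h=0$.*

(a) *Given $(J,U,V)$, the variables $S$ and $Q$ are independent, with the laws of $\chi_J$ and $\chi_{d-J}$.*

(b) *If $\ell\ge1$, then given $J=j$ the component of $U$ in $K_1$ is distributed as the first $\ell$ coordinates of a uniform unit vector in $\mathbb R^j$.*

(c) *Almost surely, $J=\ell$ if and only if $\Pi_{K_0}X=0$.*

*If $K$ is polyhedral, $J$ is the dimension of the smallest face containing $\Pi_KX$, and no randomization is needed.*

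Choose $\rho>1$ and a measurable *radius function* $b(V)$ with values in $[\rho,\rho+1]$. The choice $b\equiv\rho$ suffices until Section 3.4. Put
$$\lambda=s+1,\qquad \varepsilon=e^{-5\lambda\rho}.$$
Let $\tau_j=0$ if $\ell=0$, and $\tau_j=\varepsilon^{3/2}\{\mathbb I(j=\ell)-\mathbb P_0(J=\ell)\}$ if $\ell\ge1$. For $1\le j\le d$ define $\eta=\eta(j,b)$ by
$$\mathbb P(\chi_j\ge s-\eta)\,\mathbb P(\chi_{d-j}\le1)+\mathbb P(\chi_j\ge s+\varepsilon)\,\mathbb P(1<\chi_{d-j}\le b)=\mathbb P(\chi_j\ge s)+\tau_j.\tag{4}$$
For large $\rho$ there is a unique solution, as shown in the appendix.

**Definition 3.1.** The test $\varphi_\rho$ rejects $H_0$ when $J\ge1$ and either

- $Q\le1$ and $S\ge s-\eta(J,b(V))$; or
- $1<Q\le b(V)$ and $S\ge s+\varepsilon$.

The certificate is now graded. A small violation of the order lowers the critical value, a moderate one raises it, and a large one prevents rejection.

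### 3.2 The test in two dimensions

Let $K=\mathbb R^2_+$ and $b\equiv\rho$. The test differs from the DT only in the second and fourth quadrants. The difference $\pi_{\varphi_\rho}(h)-\pi_{\rm DT}(h)$ is the sum over $(i,j)\in\{(1,2),(2,1)\}$ of
$$\begin{aligned}&\mathbb P_h(s-\eta\le X_i<s)\,\mathbb P_h(-1\le X_j<0)\\&\quad-\mathbb P_h(s\le X_i<s+\varepsilon)\,\mathbb P_h(-\rho\le X_j<-1)-\mathbb P_h(X_i\ge s)\,\mathbb P_h(X_j<-\rho).\end{aligned}$$
By (4), this expression vanishes at $h=0$. A positive $h_j$ favors the first strip over the second and gives a gain of order $\varepsilon$. A positive $h_i$ favors the second strip, but its effect is of order $\varepsilon^2$, because both strips are thin and adjoin the line $X_i=s$. The last term is smaller still. Every nonzero $h\in K$ has a positive coordinate, so at least one summand gains at order $\varepsilon$. The general proof makes this comparison uniform in $h$.

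### 3.3 The general case

**Theorem 3.1.** *Let $K$ be any nondegenerate closed convex cone. There is $\rho_0=\rho_0(K,\alpha)$ such that, for every $\rho\ge\rho_0$, every radius function $b$ and every $n$:*

(a) *$\varphi_\rho$ has size exactly $\alpha$ at each $\theta\in\mathcal L$;*

(b) *$\pi_{\varphi_\rho}(h)\le\Phi(\sup b-\operatorname{dist}(h,K))$ for all $h\notin K$;*

(c) *$\pi_{\varphi_\rho}(h)>\pi_{\rm DT}(h)$ for all $h\in K$ with $0<\|h\|\le\rho-8\lambda$;*

(d) *$\pi_{\varphi_\rho}(h)\ge\pi_{\rm DT}(h)-2\,\mathbb P(\chi_d>\rho)$ for all $h\in K$.*

The radius in (c) is optimal up to an additive constant. By Theorem 2.1(b), no test obeying the bound in (b) with $b\equiv\rho$ can match the DT at a boundary point with $\|h\|>\rho+s$.

**Corollary 3.1.** *Let $\kappa_n>0$. The following are equivalent.*

(i) *Some safe sequence of level $\alpha$ tests is, for all large $n$, strictly more powerful than the DT at every $\theta\in\mathcal C$ with $0<\operatorname{dist}(\theta,\mathcal L)\le\kappa_n$.*

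(ii) *$K$ is nondegenerate and $\kappa_n\to0$.*

*Under (ii), the tests can be chosen so that their power loss tends to zero uniformly on $\mathcal C$, and their Type III error at each $\theta\notin\mathcal C$ is at most $\exp\{-n\operatorname{dist}^2(\theta,\mathcal C)/2+o(n)\}$.*

We now return to the assumptions of Davidov (2026), namely $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N_m(0,\Sigma)$ and $\Sigma_n\to\Sigma$ in probability. When $\theta$ varies with $n$, these are assumed along the sequence considered. Both tests are computed with $\Sigma_n$ in place of $\Sigma$, and $b\equiv\rho$.

**Theorem 3.2.**

(a) *Let $\rho_n\to\infty$ with $\rho_n=o(\sqrt n)$. For any $\mathcal C$, the test $\varphi_{\rho_n}$ is safe. Along any sequence $\theta_n\in\mathcal C$ it agrees with the DT with probability tending to one. In particular, it has asymptotic level $\alpha$ and is consistent on all of $\mathcal C\setminus\mathcal L$.*

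(b) *Let $K$ be polyhedral and nondegenerate, and fix $\rho\ge\rho_0$. Then $\varphi_\rho$ is safe and has asymptotic level $\alpha$. Its limiting power along $\theta_0+\xi/\sqrt n$ strictly exceeds that of the DT whenever $\theta_0\in\mathcal L$, $\xi\in\mathcal C$ and $0<\operatorname{dist}(\xi,\mathcal L)\le\rho-8\lambda$.*

### 3.4 Balancing power and Type III errors

Let $\delta>0$ be the smallest violation of the order that matters. In the normal model put $r=\delta\sqrt n$ and
$$\operatorname{Err}_n(\varphi)=\sup_{\operatorname{dist}(h,K)\ge r}\pi_\varphi(h),\qquad \operatorname{Loss}(\varphi)=\sup_{h\in K}\{\pi_{\rm DT}(h)-\pi_\varphi(h)\}.$$
Let $\chi_k(r)$ denote the norm of an $\mathcal N_k(\mu,I)$ vector with $\|\mu\|=r$. For $\beta\in(0,1)$ put $z=\Phi^{-1}(1-\beta)$, let $q$ be the $\beta$-quantile of $\chi_k(r)$, and define
$$L_n^*=\omega\,\mathbb P(\chi_k>q).$$

**Theorem 3.3.** *Consider the polyhedral case.*

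(a) *For every $n$ and $\beta$, each test with $\operatorname{Err}_n\le\beta$, of any level, has $\operatorname{Loss}\ge L_n^*$.*

(b) *Let $\beta=\beta_n\le1/2$ satisfy $\limsup n^{-1}\log(1/\beta_n)<\delta^2/2$. Take $\rho=r-z$ and the radius function (5) below. For large $n$, the test $\varphi_\rho$ has all the properties in Theorem 3.1, and*
$$\operatorname{Err}_n(\varphi_\rho)\le\beta,\qquad\operatorname{Loss}(\varphi_\rho)=(1+o(1))L_n^*.$$

(c) *Suppose $\mathcal C$ has nonempty interior. A test (3) has $\operatorname{Err}_n\le\beta$ if and only if its radius is at most $r-z$. For fixed $\beta\le1/2$, all such tests have*
$$\operatorname{Loss}\ge(e^{(d-2)/2}+o(1))L_n^*.$$

To define the radius function, call a unit vector $v\in K^\circ$ *$x$-regular* if $\langle v,u\rangle>-x$ for at most one $u\in\mathcal E$. Put $\zeta=\rho^{-1/2}$ and $\rho'=\max(\rho,q-\rho^{-2})$, and set
$$b(v)=\rho'\ \text{ if $v$ is $2\zeta$-regular},\qquad b(v)=\rho\ \text{ otherwise}.\tag{5}$$

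The power of (3) with $s'=s$ increases with its radius. Hence, when $r>z$, part (c) shows that the best pre-test level for that procedure is
$$\gamma^*=\mathbb P_0(Q\ge\delta\sqrt n-z).$$
For fixed $\beta$ and $d\ge3$, however, no choice of $\gamma$ is asymptotically optimal among all tests.

## 4 Illustrative examples

### 4.1 Testing for positivity

Let $\mathcal C=\mathbb R^m_+$ with $m\ge2$, $\mathcal L=\{0\}$ and $\Sigma=I$. Each $N_u$ is an orthant of dimension $m-1$, so
$$L_n^*=2^{-(m-1)}\,\mathbb P(\chi_{m-1}>q).$$
With ten outcomes and fixed $\beta$, the worst power loss of the original safe test is asymptotically at least $e^4\approx55$ times that of the new test.

### 4.2 Testing for the simple order

Consider $m\ge3$ groups of equal size, with $\mathcal C=\{\theta_1\le\dots\le\theta_m\}$ and $\mathcal L$ the constant vectors. The extreme vectors have a single jump, after position $i$ say. The cone $N_u$ is then the product of the polar cones of the two blocks. Their solid angles are the probabilities that isotonic regression pools each block completely, namely $1/i$ and $1/(m-i)$ (Barlow et al. 1972). Thus $\omega=1/(m-1)$ and
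$$L_n^*=\mathbb P(\chi_{m-2}>q)/(m-1).$$

## 5 Summary and discussion

Safety need not cost power near the null. For every nondegenerate cone it can be combined with a strict improvement on the DT, on exactly those neighborhoods that shrink. Farther out a loss is unavoidable, and in the polyhedral case its minimax value is determined by the dimension and a single solid angle.

The gain in Theorem 3.1(c) is very small, and we have not optimized the constants. The gain must in fact vanish as $\rho\to\infty$. Any weak limit of the tests has level $\alpha$ and is at least as powerful as the DT on $K$, so by admissibility it has the same power there. The content of (c) is therefore the sign of the difference and the range over which it holds. We do not determine the exact constant of Theorem 3.3 for curved cones, and we do not prove finite sample dominance with an estimated covariance matrix.

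## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $h$, $\rho$, $b$ or $n$.

**Proof of Theorem 2.1.**

(a) Consider the uniform mixture over $\{h\in K:\|h\|=t\}$. For a subspace, its likelihood ratio is an increasing function of $S$. For the ray spanned by a unit vector $u$, it is an increasing function of $\langle X,u\rangle$. In both cases the DT is most powerful against the mixture.

(b) The Neyman–Pearson lemma and (2) give, respectively,
$$\pi_\varphi(h')\ge\Phi\big(\Phi^{-1}(\pi_\varphi(h))-\|h-h'\|\big),\qquad \pi_{\rm DT}(h)\ge\Phi(\|h\|-s),\tag{6}$$
the first for all $h,h'$ and the second for $h\in K\setminus\{0\}$. Take $h'=h+Dv$, where $v$ is a unit outer normal to $K$ at $h$.

(c) Write $h=\sqrt n\,\xi$. There is $\xi'\notin K$ with $\|\xi-\xi'\|<\|\xi\|$. This is clear at a boundary point. If it fails at another point, then $K$ contains the open ball with center $\xi$ and radius $\|\xi\|$, and hence a half-space. Safety gives $\pi_{\varphi_n}(\sqrt n\,\xi')\le1/2$ for large $n$. By (6), eventually
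$$\pi_{\varphi_n}(h)\le\Phi(\sqrt n\|\xi-\xi'\|)<\Phi(\sqrt n\|\xi\|-s)\le\pi_{\rm DT}(h).\qquad\square$$

**Proof of Theorem 2.2.** Relative to the DT, the test gains the event $A=\{s'\le S<s,\ Q<\rho\}$ and loses at least $B=\{S\ge s,\ Q\ge\rho\}$. If $s'>s$, then $A$ is empty. Otherwise the level condition and Lemma 3.1 give
$$\mathbb P_0(A)\le\mathbb P_0(B)\le\alpha\,\mathbb P(\chi_k\ge\rho),$$
because $S\ge s$ forces $J\ge1$. By (2), the likelihood ratio of $tu$ to $0$ is at most $e^{ts-t^2/2}$ on $A$. Next, $X=xu+y$ with $x>0$ and $y\in N_u$ gives $S=x$ and $Q=\|y\|$. Hence
$$\mathbb P_{tu}(B)\ge\Phi(t-s)\,\omega\,\mathbb P(\chi_k\ge\rho),\tag{7}$$
and the right side exceeds $\mathbb P_{tu}(A)$. $\square$

**Proof of Lemma 3.1.** First let $\ell=0$. Suppose $K$ is polyhedral and $F$ is a face. Then $\Pi_KX\in\operatorname{relint}F$ exactly when the component of $X$ in $\operatorname{span}F$ lies in $\operatorname{relint}F$ and the orthogonal component lies in $K^\circ$. These components are independent standard normal vectors, and the event involves only their directions. This proves (a).

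For general $K$, let $K^{(i)}$ be generated by the first $i$ points of a dense sequence in $K$. Then $\Pi_{K^{(i)}}X\to\Pi_KX$. The laws of $(X,J_i,U_i,V_i,S_i,Q_i)$ are tight. In any subsequential limit, $SU=\Pi_KX$ and $QV=X-\Pi_KX$. The product form of the law of $((U,V),S,Q)$ on each event $\{J=j\}$ also passes to the limit. Generate $J$ from its conditional law given $X$ under such a limit. Part (c) follows from (a).

If $\ell\ge1$, apply the above to $K_0$ in $K_1^\perp$, obtaining $(J_0,U_0,V,S_0,Q)$, and put $J=\ell+J_0$. Then $\Pi_KX=X_1+S_0U_0$, where $X_1$ is an independent standard normal vector in $K_1$. Given $(J_0,U_0,V,Q)$, the pair $(X_1,S_0)$ is distributed as the first $\ell$ coordinates of a standard normal vector in $\mathbb R^J$ and the norm of the remaining ones. The norm and direction of that vector are independent, which gives (a) and (b). Part (c) is inherited from $K_0$. $\square$

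**Proof of Theorem 3.1.**

*Step 1: calibration, size and safety.* For $j<d$, equation (4) reads
$$\begin{aligned}\mathbb P(s-\eta\le\chi_j<s)\,\mathbb P(\chi_{d-j}\le1)={}&\mathbb P(s\le\chi_j<s+\varepsilon)\,\mathbb P(1<\chi_{d-j}\le b)\\&+\mathbb P(\chi_j\ge s)\,\mathbb P(\chi_{d-j}>b)+\tau_j.\end{aligned}$$
The first term on the right is of exact order $\varepsilon$, and the others are $o(\varepsilon)$. The density of $\chi_j$ is positive and continuous at $s$. So for large $\rho$ there is a unique solution, and $c\varepsilon\le\eta\le C\varepsilon$. For $j=d$ there is likewise a unique solution, with $|\eta|\le C\varepsilon^{3/2}$.

Put $\psi=\varphi_\rho-\mathbb I\{S\ge s\}$. Lemma 3.1 and (4) give
$$\mathbb E_0(\psi\mid J,U,V)=\tau_J.\tag{8}$$
Since $\mathbb E_0\tau_J=0$, part (a) follows. For $h\notin K$, let $v$ be the direction of $\Pi_{K^\circ}h$. Rejection implies $\langle X,v\rangle\le Q\le\sup b$, and $\langle X,v\rangle\sim\mathcal N(\operatorname{dist}(h,K),1)$. This proves (b).

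*Step 2: a geometric bound.* Let $h=h_1+h_0$ with $h_i\in K_i$, and put $g=-\langle h,V\rangle$. Since $K^\circ\perp K_1$, we have $g=-\langle h_0,V\rangle\in[0,\|h_0\|]$. We claim that
$$\mathbb E_0\big[g\,\mathbb I\{1\le J<d\}\big]\ge c\|h_0\|.\tag{9}$$
The left side is linear in $h_0$. By compactness, it suffices to show that it is positive for each nonzero $h_0\in K_0$.

For such a vector, $-h_0\notin K$. As $K$ is not a ray, it contains some $y$ that is not a multiple of $h_0$. As $K$ is closed, there is a largest $a\ge0$ with $p=y-ah_0\in K$, and $p\ne0$. For small $a'>0$, the point $x=p-a'h_0$ lies outside $K$ and has $\Pi_Kx\ne0$. With $w=\Pi_{K^\circ}x$,
$$0<\|w\|^2=\langle x,w\rangle\le-a'\langle h_0,w\rangle.$$
So $S$, $Q$ and $g$ are all positive on a neighborhood of $x$. Since $\{1\le J<d\}=\{S>0,Q>0\}$ almost surely, (9) follows.

*Step 3: splitting the power difference.* Put $t=\|h\|$, $\nu=\|h_0\|+\|h_1\|^2$ and $a_i=\langle h_i,U\rangle$, and let $f(x)=e^{a_0x}\cosh(a_1x)$. Since $|a_0\pm a_1|\le t$, for $x\ge0$ we have
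$$e^{-tx}\le f(x)\le e^{tx},\qquad |f'(x)|\le(|a_0|+a_1^2x)f(x)\le\nu(1+x)e^{tx}.\tag{10}$$
The likelihood ratio of $h$ to $0$ is $\exp\{(a_0+a_1)S-gQ-t^2/2\}$. Reversing the sign of the component of $X$ in $K_1$ preserves the null law and $(S,Q,V,J,a_0)$, and changes the sign of $a_1$. Therefore $\Delta(h)=\pi_{\varphi_\rho}(h)-\pi_{\rm DT}(h)$ satisfies
$$e^{t^2/2}\Delta(h)=\mathbb E_0[\psi f(S)e^{-gQ}].$$

Let $B=\{S\ge s,\ Q>b(V)\}$ and $\psi_1=\psi+\mathbb I_B$. Then $|\psi_1|\le\mathbb I\{|S-s|\le C\varepsilon\}$. Moreover, $\psi_1\ge0$ when $0<Q\le1$, and $\psi_1\le0$ when $Q>1$. By (8), $e^{t^2/2}\Delta(h)=I_1+I_2+I_3-I_4$, where
$$\begin{aligned}I_1&=\mathbb E_0[\tau_Jf(s)e^{-g}],& I_2&=\mathbb E_0[\psi_1f(s)(e^{-gQ}-e^{-g})],\\ I_3&=\mathbb E_0[\psi_1(f(S)-f(s))e^{-gQ}],& I_4&=\mathbb E_0[\mathbb I_B(f(S)e^{-gQ}-f(s)e^{-g})].\end{aligned}$$

*Step 4: the four terms.* Suppose first that $\ell\ge1$. Then $0<\mathbb P_0(J=\ell)<1$ by Lemma 3.1(c), since $K_0$ contains no line and $K_0\neq\{0\}$. The $2i$-th moment of a coordinate of a uniform unit vector in $\mathbb R^j$ is $(2i-1)!!/\{j(j+2)\cdots(j+2i-2)\}$, which decreases in $j$. Expanding $\cosh$, using Lemma 3.1(b) and keeping only the quadratic term gives
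$$\mathbb E_0[\tau_J\cosh(a_1s)]\ge c\varepsilon^{3/2}\|h_1\|^2.$$
The mean value theorem gives $|f(s)e^{-g}-\cosh(a_1s)|\le\lambda\|h_0\|e^{\lambda t}$. Hence
$$I_1\ge c\varepsilon^{3/2}\|h_1\|^2-C\varepsilon^{3/2}e^{\lambda t}\|h_0\|.$$
This bound also holds when $\ell=0$, since then $I_1=0$ and $h_1=0$.

The integrand of $I_2$ is nonnegative, by the signs of $\psi_1$ and because $g=0$ when $Q=0$. Given $(J,U,V)$ with $1\le J<d$, the event $\{s-\eta\le S<s,\ Q\le1/2\}$ has probability at least $c\varepsilon$. On this event the integrand is at least $ge^{-\lambda t}/2$. So (9) gives
$$I_2\ge c\varepsilon e^{-\lambda t}\|h_0\|.$$

By (10) and the bound on $|\psi_1|$,
$$|I_3|\le C\varepsilon^2e^{\lambda t}\nu.$$

On $B$ we have $Q>1$ and $S\ge s$. The integrand of $I_4$ is therefore at most $|f(S)-f(s)|\le\nu S(1+S)e^{tS}$. By Lemma 3.1(a) and the stochastic ordering of the $\chi_j$,
$$I_4\le\nu\,\mathbb P(\chi_d>\rho)\,\mathbb E[\chi_d(1+\chi_d)e^{t\chi_d}]\le C\nu\rho^d(1+t)^{d+1}e^{(t^2-\rho^2)/2}.$$

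*Step 5: conclusion.* If $t\le\rho+s+3$, then $e^{\lambda t}\le C\varepsilon^{-1/5}$. For large $\rho$ this gives
$$I_1+I_2+I_3\ge c\varepsilon^{3/2}\|h_1\|^2+(c\varepsilon^{6/5}-C\varepsilon^{13/10})\|h_0\|-C\varepsilon^{9/5}\nu\ge c\varepsilon^{3/2}\nu.\tag{11}$$
If $t\le\rho-8\lambda$, then also $I_4\le C\rho^{2d+1}\varepsilon^{8/5}\nu$. Since $\rho^{2d+1}\varepsilon^{1/10}\to0$, this proves (c).

For $t\le\rho+s+3$, inequality (11) gives $\Delta(h)\ge-e^{-t^2/2}I_4\ge-\mathbb P_h(B)$. For $t>\rho+s+3$, note that $\psi<0$ only on $B\cup\{S<s+1\}$, and that $\mathbb P_h(S<s+1)\le\Phi(-\rho-2)$ by (2). Together with (c), this yields
$$\operatorname{Loss}(\varphi_\rho)\le\Phi(-\rho-2)+\sup_{h\in K,\ \|h\|\ge\rho-8\lambda}\mathbb P_h(Q>b(V)).\tag{12}$$
Since $Q\le\|X-h\|$ for $h\in K$, part (d) follows. $\square$

**Proof of Corollary 3.1.** Under (ii), take $b\equiv\rho_n=\sqrt n\,\kappa_n+\log n$. Then $\rho_n\to\infty$ and $\rho_n=o(\sqrt n)$, so all the claims follow from Theorem 3.1.

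Conversely, (i) forces $K$ to be nondegenerate, by Theorem 2.1(a). Then $d\ge2$ and $K$ has a nonzero boundary point. If $\kappa_n\ge\kappa>0$ infinitely often, choose $\theta\in\partial\mathcal C$ at distance $\kappa$ from $\mathcal L$. At this point (i) contradicts Theorem 2.1(c). $\square$

**Proof of Theorem 3.2.** For fixed $\theta\notin\mathcal C$, $Q/\sqrt n\to\operatorname{dist}(\theta,\mathcal C)>0$ in probability. This gives safety in both parts. The null law of $S$ is weakly continuous in $\Sigma$, and its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $s$ is continuous in $\Sigma$.

(a) The bounds on $\eta$ in Step 1 above depend only on $d$ and, locally uniformly, on $s$. So the two tests can disagree only if $Q>\rho_n$ or $|S-s|\le o_p(1)$. Under $\theta_n\in\mathcal C$ we have $Q=O_p(1)$. Every subsequence has a further subsequence along which either $\|h_n\|\to\infty$ or $h_n$ converges. In the first case $S\to\infty$ in probability. In the second, $S$ has a limit law with no atom at $s$. Either way, the probability of disagreement tends to zero.

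(b) Almost every point is the sum of a relative interior point of a face and a relative interior point of the normal cone of that face. This property persists, with the same face, under small changes of the point and of $\Sigma$. The thresholds in (4) are also continuous in $\Sigma$. So at almost every point the decision is locally constant in the data and $\Sigma$ jointly. By the continuous mapping theorem, the rejection probabilities converge to those of the normal model, and Theorem 3.1 applies. $\square$

**Proof of Theorem 3.3(a).** Let $u$ attain $\omega$, and write $\sigma=\sigma_u$. For $y\in u^\perp$ define
$$\Lambda(\|y\|)=\int e^{r\langle v,y\rangle-r^2/2}\,d\sigma(v),\qquad p(y)=\frac1{\Lambda(\|y\|)}\int_{N_u}e^{r\langle v,y\rangle-r^2/2}\,d\sigma(v).$$
The increasing function $\Lambda$ is the likelihood ratio of $\chi_k(r)$ to $\chi_k$. Also $0\le p\le1$, and Fubini's theorem gives $\int p(xw)\,d\sigma(w)=\omega$ for all $x\ge0$.

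Fix $t>0$. Let $a(y)$ be the probability that $\varphi$ does not reject when $X=Wu+y$ with $W\sim\mathcal N(t,1)$. Put
$$G(x)=\omega^{-1}\int a(xw)p(xw)\,d\sigma(w)\in[0,1].$$
For unit $v\in N_u$, the point $tu+rv$ is at distance $r$ from $K$. Averaging the Type III constraint over these points gives $\mathbb E[G(\chi_k)\Lambda(\chi_k)]\ge1-\beta$. By the Neyman–Pearson lemma, $\mathbb EG(\chi_k)\ge\mathbb P(\chi_k>q)$. With $Y$ standard normal in $u^\perp$,
$$1-\pi_\varphi(tu)=\mathbb Ea(Y)\ge\mathbb E[a(Y)p(Y)]=\omega\,\mathbb EG(\chi_k)\ge L_n^*.$$
Finally, $\pi_{\rm DT}(tu)\to1$ as $t\to\infty$. $\square$

**Proof of Theorem 3.3(b).** The assumption on $\beta$ gives $\rho\to\infty$ and $0\le z\le C\rho$. We use $\mathbb P(\chi_k>x)\sim c\,x^{k-2}e^{-x^2/2}$ as $x\to\infty$. We also use the following consequences of the standard bounds on the normal hazard rate, valid for $x\ge0$:
$$\Phi(-z-x)\le\beta e^{-\max(x,x^2)/2},\qquad\Phi(-z+x)\le\beta e^{(z+1)x}.\tag{13}$$

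*Step 1: $\rho\le q\le\rho+k/\rho$ for large $n$.* Write $\chi_k(r)^2=(r+Z_1)^2+\Gamma$, with $Z_1\sim\mathcal N(0,1)$ and $\Gamma\sim\chi^2_{k-1}$ independent. Since $\chi_k(r)\ge r+Z_1$, we have $q\ge\rho$.

Put $x=\rho+k/\rho$ and $\xi=k/\rho-\Gamma/x$, so that $\xi\le k/\rho$ and $\mathbb E\xi\ge1/\rho$. If $0\le r+Z_1\le x-\Gamma/x$, then $\chi_k(r)\le x$. Moreover,
$$\Phi(-z+\xi)-\beta=\Phi'(z)\int_0^\xi e^{zy-y^2/2}\,dy\ge\Phi'(z)(\xi-\xi_+^3/6).$$
Consequently
$$\mathbb P(\chi_k(r)\le x)\ge\beta+\Phi'(z)\Big(\frac1\rho-\frac{k^3}{6\rho^3}\Big)-\Phi(-r).$$
This is at least $\beta$ for large $n$, because $\Phi(-r)\le\Phi'(z)e^{-\rho^2/2}/r$.

It follows that (5) takes values in $[\rho,\rho+1]$, so Theorem 3.1 applies. It also follows that
$$\mathbb P(\chi_k>\rho')\sim\mathbb P(\chi_k>q),\qquad \mathbb P(\chi_k>\rho)\le C L_n^*,\qquad \mathbb P(\chi_k>\rho+1)=o(L_n^*).\tag{14}$$

*Step 2: the Type III error.* If $\rho'=\rho$, Theorem 3.1(b) suffices. So assume $\rho'=q-\rho^{-2}$. Let $\Pi_{K^\circ}h=Dv$, with $\|v\|=1$ and $D\ge r$.

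Suppose first that $v$ is not $\zeta$-regular. We show that $Q\le b(V)$ implies $\langle X,v\rangle\le\rho$, an event of probability at most $\Phi(\rho-r)=\beta$. The implication is clear from (2) if $Q\le\rho$. Otherwise $V$ is $2\zeta$-regular, so some $u\in\mathcal E$ has $\langle v,u\rangle>-\zeta$ and $\langle V,u\rangle\le-2\zeta$. Then $\|V-v\|\ge\zeta$, and
$$\langle X,v\rangle\le Q\langle V,v\rangle\le\rho'(1-\zeta^2/2)\le\rho'-1/2\le\rho.$$

Now suppose that $v$ is $\zeta$-regular. Choose $u_0\in\mathcal E$ such that $\langle v,u\rangle\le-\zeta$ for all other $u\in\mathcal E$. Let $H$ be a $(k-1)$-dimensional subspace orthogonal to $v$ and $u_0$. Then $v+w\in K^\circ$ for all $w\in H$ with $\|w\|\le\zeta$. Since $\Pi_Kh\perp v$, applying this to $\pm w$ shows that $\Pi_Kh\perp H$.

The projection $Y=Y_1v+Y_2$ of $X$ on $\mathbb Rv\oplus H$ therefore has mean $Dv$. By (2), $Y_1\le Q$. If $\|Y_2\|\le\zeta Y_1$, then $Y\in K^\circ$, and (2) gives $\|Y\|\le Q$. Thus
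$$\mathbb P_h(Q\le\rho')\le\mathbb P(\chi_k(r)\le\rho')+\Phi(\rho/2-r)+\Phi(\rho'-r)\,\mathbb P(\chi_{k-1}>\sqrt\rho/2).$$
The Gaussian isoperimetric inequality (Borell 1975) states that, under an $\mathcal N(\mu,I)$ law, enlarging a Borel set by a distance $x$ increases $\Phi^{-1}$ of its probability by at least $x$. So the first term is at most $\Phi(-z-\rho^{-2})$. By (13), the sum is at most
$$\beta\big(e^{-1/(2\rho^2)}+e^{-\rho^2/8}+Ce^{-\rho/9}\big),$$
which is less than $\beta$ for large $n$.

*Step 3: the power loss.* We bound the supremum in (12). Write $h=\sum_{u\in\mathcal E}x_uu$ with $x_u\ge0$. Since $\|h\|\ge\rho-8\lambda$, we can fix $u$ with $x_u\ge c\rho$. Put $Z=X-h$, and let $F$ be the smallest face containing $\Pi_KX$.

Suppose $u\notin F$. Faces of a polyhedral cone are exposed, and there are finitely many. So some unit $w\in K^\circ\cap F^\perp$ has $\langle w,u\rangle\le-c$, and hence $\|\Pi_KX-h\|\ge-\langle w,h\rangle\ge c\rho$. The projection inequality gives $\|Z\|^2\ge Q^2+\|\Pi_KX-h\|^2$. Therefore
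$$\mathbb P_h(Q>\rho,\ u\notin F)\le\mathbb P\big(\chi_d^2>(1+c^2)\rho^2\big)=o(L_n^*).$$

Suppose $u\in F$. Then $V\in N_u$ and $Q\le\langle Y,V\rangle$, where $Y$ is now the projection of $Z$ on $u^\perp$. The direction $\Theta=Y/\|Y\|$ has law $\sigma_u$ and is independent of $\|Y\|\sim\chi_k$. If $Q>b(V)$ and $\|Y\|\le\rho+1$, then $\langle\Theta,V\rangle\ge\rho/(\rho+1)$, so $\|\Theta-V\|\le2\zeta$. According to whether $V$ is $2\zeta$-regular or not, one of the following then holds:

- $\|Y\|>\rho'$ and $\operatorname{dist}(\Theta,N_u)\le2\zeta$;
- $\|Y\|>\rho$ and $|\langle\Theta,u'\rangle|\le4\zeta$ for some $u'\in\mathcal E\setminus\{u\}$.

As $\zeta\to0$, the probability of the first condition on $\Theta$ tends to $\sigma_u(N_u)\le\omega$. That of the second tends to zero, since no such $u'$ is parallel to $u$. These probabilities depend on $h$ only through $u\in\mathcal E$. By (14), $\mathbb P_h(Q>b(V))\le(1+o(1))L_n^*$ uniformly in $h$. Since $\Phi(-\rho-2)=o(L_n^*)$, the claim follows from (12) and part (a). $\square$

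**Proof of Theorem 3.3(c).** Let $\rho$ be the radius in (3). By (2), $\operatorname{Err}_n\le\Phi(\rho-r)$. Take $p\ne0$ in the relative interior of a facet of $K$ with unit outer normal $v$. At $h=tp+rv$, as $t\to\infty$, we have $S\to\infty$ and $Q\Rightarrow(r+Z_1)_+$. Hence $\operatorname{Err}_n=\Phi(\rho-r)$, which proves the first claim.

Letting $t\to\infty$ in (7) gives
$$\operatorname{Loss}\ge\omega\,\mathbb P(\chi_k\ge\rho)\ge\omega\,\mathbb P(\chi_k>r-z).$$
Now fix $\beta$ and $y\in\mathbb R$. On $\{\Gamma\le\sqrt r\}$,
$$\sqrt{(r-z+y/r)^2-\Gamma}-r=-z+\frac{y-\Gamma/2}{r}+O\Big(\frac{1+\Gamma^2}{r^2}\Big).$$
The events $\{\Gamma>\sqrt r\}$ and $\{r+Z_1<0\}$ have probability $o(1/r)$. Conditioning on $\Gamma$ therefore gives
$$\mathbb P(\chi_k(r)\le r-z+y/r)=\beta+\Phi'(z)\,\frac{y-(k-1)/2}{r}+o(1/r).$$
Thus $q=r-z+(k-1+o(1))/(2r)$, and
$$\frac{\mathbb P(\chi_k>r-z)}{\mathbb P(\chi_k>q)}\to e^{(k-1)/2}=e^{(d-2)/2}.\qquad\square$$
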